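# An Exponentially Small Extinction Threshold for SIS Epidemics under Multi-layer Dispersal with Infection-Slowed Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek and Srivastava proved that an SIS epidemic under multi-layer population dispersal dies out whenever its reproduction number satisfies $R_0\le1$, provided that infection does not affect travel. We determine how much of this result survives when the infected individuals of class $\alpha$ travel at $\theta_\alpha$ times the usual rates, where $0<\theta_1\le\theta_2\le\dots\le1$.

For every $\theta_1<1$, every number of patches $n\ge4$ and every $r>\theta_1^{n-3}$, we construct a model with $R_0<r$ that has a periodic epidemic and an open set of initial conditions leading to endless outbreaks. It has two reversible layers, and its two classes have the same infection and recovery rates. Thus no positive threshold independent of $n$ guarantees extinction.

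Conversely, $R_0<(\theta_1\theta_2)^{n-1}$ guarantees extinction on any number of reversible layers. When only one class is slowed, the optimal exponent for such layers therefore lies between $n-3$ and $n-1$. For arbitrary strongly connected layers, the exponent $2^n-2$ suffices. Endemic equilibria, in contrast, require $R_0>\theta_1$, and this bound is sharp when rates may depend on the class.

**Index Terms.** Epidemic models, state-dependent dispersal, multi-layer networks, global stability, periodic outbreaks

## I. Introduction

Interventions against an epidemic are commonly designed by making its linearization at the disease-free equilibrium stable. This practice relies on theorems that turn local stability into extinction from every initial condition. It is therefore important to know which modeling assumptions those theorems need.

In this paper, we examine the theorem of Abhishek and Srivastava [1] for SIS epidemics in patchy environments. In their model, as in the multi-species model of [2], each class of individuals moves among the patches according to its own continuous-time Markov chain, and all classes mix within a patch. They show that one spectral condition decides global stability, and they optimize it by geometric programming. They assume that infected and susceptible individuals travel alike. We ask what remains when infection slows travel, even slightly.

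State-dependent dispersal is well studied for a single class [3], [4]. For the SIS model with standard incidence, which is the incidence used in [1], Allen et al. [5] showed that $R_0<1$ implies extinction on symmetric networks for all speeds of susceptible and infected travel. Chen et al. [6] extended the equilibrium analysis to asymmetric networks. Li et al. [7] recently found instability and oscillations in this model, in a regime where $R_0>1$. With mass-action incidence, Salako and Wu [8] obtained endemic equilibria for $R_0<1$ when susceptible individuals move sufficiently slowly, together with criteria that exclude such equilibria.

For several classes, the closest work besides [1] is Gao's model of frequent and infrequent travelers [9]. There too, $R_0$ is shown to govern the global dynamics when infection does not impede travel. We know of no earlier result that identifies the order of the extinction threshold without this assumption, or that gives persistence at arbitrarily small $R_0$ for a fixed ratio of travel speeds.

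Our arguments use several existing ideas. The bound for reversible layers rests on a theorem of Micchelli and Willoughby [10], in the form that Fill [11] used to study hitting times. The bound for general layers uses Lorenz curves from majorization theory [12]. Gurel-Gurevich, Peres and Zeitouni [13] showed that an external controller can concentrate a random walk by changing its holding probabilities over shrinking time windows. Our example also uses shrinking windows, but the epidemic itself generates the control and renews it indefinitely.

We make three contributions. First, we prove extinction criteria that involve only $R_0$, the number of patches and the slowdown factors. Second, we construct recurrent epidemics which show that the criterion for reversible layers must be exponentially small in the number of patches. Third, we find the exact threshold below which endemic equilibria are impossible. It does not depend on the number of patches, so equilibrium analysis cannot detect the loss of global stability.

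Section II presents the model. Section III proves the extinction criteria, and Section IV constructs the recurrent epidemics. Section V concludes. The Appendix treats endemic equilibria.

### Mathematical notation

Inequalities between vectors or matrices are entrywise, and $v\gg w$ means that every entry of $v-w$ is positive. We write $\mathbf 1$ for the all-ones vector, $\mathrm{Id}$ for the identity matrix, $\rho$ for the spectral radius, $\mu$ for the spectral abscissa and $\oplus$ for the direct sum. Superscripts on states, populations and rates label classes.

## II. SIS Model with Multi-layer Dispersal and Infection-Slowed Travel

There are $n\ge2$ patches and $m\ge2$ classes. Susceptible individuals of class $\alpha$ move with generator $Q^\alpha=(q^\alpha_{ij})$, and infected ones move with generator $\theta_\alpha Q^\alpha$. We order the classes so that $0<\theta_1\le\dots\le\theta_m\le1$. The infection and recovery rates are $\beta_i^\alpha>0$ and $\delta_i^\alpha\ge0$. We keep the basic assumptions of [1] throughout.

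**Assumption 1 (*Connectivity and recovery*).** For each class $\alpha$, the generator $Q^\alpha$ is irreducible and some $\delta_i^\alpha$ is positive.

The numbers of susceptible and infected individuals satisfy

$$
\begin{aligned}
\dot S_i^\alpha&=-\beta_i^\alpha S_i^\alpha\phi_i+\delta_i^\alpha I_i^\alpha+\sum_jq_{ji}^\alpha S_j^\alpha,\\
\dot I_i^\alpha&=\beta_i^\alpha S_i^\alpha\phi_i-\delta_i^\alpha I_i^\alpha+\theta_\alpha\sum_jq_{ji}^\alpha I_j^\alpha,
\end{aligned}
\qquad
\phi_i=\frac{\sum_\sigma I_i^\sigma}{\sum_\sigma(S_i^\sigma+I_i^\sigma)}.
\tag{1}
$$

The state space consists of the nonnegative states with fixed class totals $N^\alpha>0$ and no empty patch. It is forward invariant. When every $\theta_\alpha=1$, system (1) is the model of [1].

Let $\pi^\alpha\gg0$ be the stationary vector of $Q^\alpha$ with total mass $N^\alpha$. The layer is *reversible* if $\pi_i^\alpha q_{ij}^\alpha=\pi_j^\alpha q_{ji}^\alpha$ for all $i,j$. Define

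$$
s_i^\alpha=\frac{S_i^\alpha}{\pi_i^\alpha},\qquad u_i^\alpha=\frac{I_i^\alpha}{\pi_i^\alpha},\qquad h^\alpha=s^\alpha+u^\alpha,\qquad y^\alpha=s^\alpha+\theta_\alpha u^\alpha .
$$

Thus $h$ measures occupancy and $y$ measures outflow, both relative to their disease-free values. With $f_i^\alpha=\pi_i^\alpha/\sum_\sigma\pi_i^\sigma$, set

$$
(L^\alpha v)_i=\sum_{j\ne i}\frac{\pi_j^\alpha q_{ji}^\alpha}{\pi_i^\alpha}(v_i-v_j),\qquad (Fv)_i^\alpha=\sum_\sigma f_i^\sigma v_i^\sigma .
$$

The last expression does not depend on $\alpha$, and we abbreviate it to $(Fv)_i$. For a reversible layer, $L^\alpha=-Q^\alpha$. System (1) becomes

$$
\dot u_i^\alpha=\beta_i^\alpha s_i^\alpha\frac{(Fu)_i}{(Fh)_i}-\delta_i^\alpha u_i^\alpha-\theta_\alpha(L^\alpha u^\alpha)_i,\qquad \dot h^\alpha=-L^\alpha y^\alpha .
\tag{2}
$$

The disease-free equilibrium is $(u,h)=(0,\mathbf 1)$. An equilibrium with $u\ne0$ is *endemic*.

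Let $B$ and $D$ be the diagonal matrices of infection and recovery rates. The basic reproduction number [14] is

$$
R_0=\rho(V^{-1}BF),\qquad V=D+\bigoplus_\alpha\theta_\alpha L^\alpha .
$$

By Assumption 1, each diagonal block $V^\alpha$ is an irreducible nonsingular M-matrix, so its inverse is strictly positive. We use two standard facts [15]. For $r>0$, the matrix $r^{-1}BF-V$ is Hurwitz if and only if $R_0<r$. Also, for $v\gg0$,

$$
BFv\ll rVv\ \Longrightarrow\ R_0<r,\qquad BFv\gg rVv\ \Longrightarrow\ R_0>r .
\tag{3}
$$

In these terms, [1, Theorem 2(iv)] says that when every $\theta_\alpha=1$, the disease-free equilibrium is globally asymptotically stable if and only if $R_0\le1$.

**Remark 1 (*Comparison with a single layer*).** With one class, $s_i/(Fh)_i\le1$. Hence $\dot u\le(BF-V)u$, and $R_0<1$ implies extinction for every slowdown. The failure of the threshold shown below needs both multiple layers and state-dependent travel.

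## III. Analysis of Extinction under Infection-Slowed Travel

**Theorem 1 (*Extinction and endemic equilibria*).** For model (1), the following statements hold.

(i) Suppose that each layer is reversible or has a uniform stationary distribution. If $R_0<(\theta_1\theta_2)^{n-1}$, then the disease-free equilibrium is globally asymptotically stable.

(ii) For arbitrary layers, the same conclusion holds if $R_0<(\theta_1\theta_2)^{2^n-2}$.

(iii) If $R_0\le\theta_1$, there is no endemic equilibrium. For every $\theta_1<1$, $\theta_2\in[\theta_1,1]$ and $r>\theta_1$, some model with $n=m=2$ and class-dependent rates has both $R_0<r$ and an endemic equilibrium.

The main step is to bound how far infection can move a class from its stationary distribution.

**Lemma 2 (*Occupancy bounds*).** Along every solution of (1), for every class $\alpha$ and patch $i$,

$$
\theta_\alpha^{\kappa}\le\liminf_{t\to\infty}h_i^\alpha(t)\le\limsup_{t\to\infty}h_i^\alpha(t)\le\theta_\alpha^{-\kappa}.
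$$

Here $\kappa=n-1$ if the layer is reversible or has a uniform stationary distribution, and $\kappa=2^n-2$ in general.

*Proof.* Drop the class label and normalize $\sum_i\pi_i=1$. We use only that

$$
\dot h=-Ly,\qquad \theta h\le y\le h,\qquad \pi^\top h=1 .
$$

**Reversible layers.** The Micchelli–Willoughby theorem [10, Theorem 3.2] states the following. If a symmetric, entrywise nonnegative matrix $M$ has eigenvalues $\xi_1\le\dots\le\xi_n$, then $\prod_{j=1}^k(M-\xi_j\mathrm{Id})$ is entrywise nonnegative for each $k$.

Let $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n=0$ be the eigenvalues of $L$, and let $\Pi=\operatorname{diag}(\pi)$. Apply the theorem to $M=\Pi^{1/2}(C\,\mathrm{Id}-L)\Pi^{-1/2}$ with $C$ large. It gives

$$
G_k:=\prod_{j=1}^k(\mathrm{Id}-L/\lambda_j)\ge0,\qquad 0\le k\le n-1 .
$$

We have $G_0=\mathrm{Id}$, $G_{n-1}=\mathbf 1\pi^\top$ and $G_{k-1}L=\lambda_k(G_{k-1}-G_k)$. Hence $\frac{d}{dt}G_{k-1}h=\lambda_k(G_ky-G_{k-1}y)$, and nonnegativity yields

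$$
\lambda_k(\theta G_kh-G_{k-1}h)\le\frac{d}{dt}G_{k-1}h\le\lambda_k(G_kh-\theta G_{k-1}h).
$$

It follows that, entrywise,

$$
\liminf G_{k-1}h\ge\theta\liminf G_kh,\qquad \limsup G_{k-1}h\le\theta^{-1}\limsup G_kh .
$$

Starting from $G_{n-1}h=\mathbf 1$ and taking $n-1$ steps proves the claim.

**General layers.** Let $\kappa$ be the number of distinct values of $\pi(\mathcal A)=\sum_{i\in\mathcal A}\pi_i$ over nonempty proper sets $\mathcal A$ of patches. Then $\kappa\le2^n-2$, and $\kappa=n-1$ when $\pi$ is uniform.

Fix $\vartheta\in(0,\theta)$. Let $\chi$ be the concave piecewise linear function with $\chi(0)=0$ and $\chi(1)=1$ whose slope is multiplied by $\vartheta$ at each of these $\kappa$ values. Its slopes lie in $[\vartheta^\kappa,\vartheta^{-\kappa}]$. Define

$$
E=\max_{\mathcal A\subseteq\{1,\dots,n\}}\Big[\sum_{i\in\mathcal A}\pi_ih_i-\chi(\pi(\mathcal A))\Big]\ge0 .
$$

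Suppose that $E>0$, and let $\mathcal A$ be any maximizer. It is nonempty and proper. Let $\lambda$ be the left slope of $\chi$ at $\pi(\mathcal A)$. Removing or adding one patch cannot increase the bracket, so $h_i\ge\lambda$ for $i\in\mathcal A$ and $h_j\le\vartheta\lambda$ for $j\notin\mathcal A$.

The stationary flows into and out of $\mathcal A$ have a common value $J(\mathcal A)>0$. Therefore

$$
\frac{d}{dt}\sum_{i\in\mathcal A}\pi_ih_i=\sum_{i\in\mathcal A,\ j\notin\mathcal A}(\pi_jq_{ji}y_j-\pi_iq_{ij}y_i)\le-(\theta-\vartheta)\lambda J(\mathcal A).
$$

So $E$ decreases at a rate bounded away from zero whenever it is positive, and $E=0$ from some time on. Taking $\mathcal A=\{i\}$ then gives $h_i\le\vartheta^{-\kappa}$, and taking its complement gives $h_i\ge\vartheta^\kappa$. Finally, let $\vartheta\uparrow\theta$. ∎

*Proof of Theorem 1.* Take $\kappa=n-1$ for (i) and $\kappa=2^n-2$ for (ii). Choose $r$ with $R_0<r<(\theta_1\theta_2)^\kappa$. Since $\theta_\alpha\theta_\sigma\ge\theta_1\theta_2$ for $\alpha\ne\sigma$, Lemma 2 gives

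$$
\liminf_{t\to\infty}\frac{(Fh)_i}{h_i^\alpha}\ge f_i^\alpha+\sum_{\sigma\ne\alpha}f_i^\sigma(\theta_\alpha\theta_\sigma)^\kappa>r .
$$

Because $s\le h$, equation (2) implies $\dot u\le(r^{-1}BF-V)u$ for all large times. This matrix is Metzler and Hurwitz, so $u\to0$.

Next, $\dot h^\alpha=-L^\alpha h^\alpha+(1-\theta_\alpha)L^\alpha u^\alpha$, and $-L^\alpha$ is Hurwitz on the subspace $\{v:(\pi^\alpha)^\top v=0\}$. Thus $h\to\mathbf 1$. On the state space, the linearization at $(0,\mathbf 1)$ is block triangular with Hurwitz diagonal blocks, which gives Lyapunov stability.

Statement (iii) is proved in the Appendix. ∎

## IV. Recurrent Outbreaks with an Exponentially Small Reproduction Number

We now show that the exponential dependence on $n$ in Theorem 1(i) is necessary.

**Theorem 3 (*Recurrent outbreaks*).** Let $n\ge4$, $\theta_1\in(0,1)$, $\theta_2\in[\theta_1,1]$, $r>\theta_1^{n-3}$ and $\varepsilon\in(0,1/2)$. There is a two-layer model (1) on $n$ patches with the following properties.

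(i) Both layers are reversible, one on a line graph and the other on a complete graph. The infection and recovery rates do not depend on the class.

(ii) $R_0<r$.

(iii) There is a set $\Omega_*$ of initial states from which the infected fraction of class 1 exceeds $1-\varepsilon$ at arbitrarily late times, and also falls below $\varepsilon$ at arbitrarily late times. This set has nonempty interior and contains every state with $h=\mathbf 1$ and $u=p\mathbf 1$, $p\in[\varepsilon,1]$.

(iv) A nonconstant periodic solution passes through $\Omega_*$.

The mechanism is as follows. Class 2 mixes rapidly and exposes patches $1,\dots,n-2$ to a common prevalence $z$. After an outbreak, class 1 is almost entirely infected in these patches and therefore moves slowly. As $z$ decays, the patches recover one after another. Each recovery multiplies the flow into the next patch by $1/\theta_1$. The resulting surge makes patch $n$ briefly supercritical and starts the next outbreak. Patch $n-1$ acts as a buffer, so the new outbreak cannot cut off the surge too early.

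### A. Construction

Write $\theta=\theta_1$, $\ell=n-2$ and $A=\theta^{-(n-3)}$. Then $A>1/r$ and $\theta A\ge1$.

**Constants.** Let $d(x)=1-e^{-x}$ and $g(x)=1-(1+x)e^{-x}$. For $\tau_1>0$, put

$$
H(x)=A\big[\theta+(1-\theta)\big(g(\tau_1)+x\,d(\tau_1)\big)e^{-x}\big].
$$

Then $H(0)>\theta A$ and $H'(0)>0$, and $H(0)\to A$ as $\tau_1\to\infty$. Fix $\tau_1$ with $H(0)>1/r$. Then fix $\tau_2>0$ and $H_1,H_2,H_3$ with

$$
H(0)<H_1<H_2<H_3<H(\tau_2).
$$

Since $rH_2>1$, we can choose $c\in(0,1)$ so small that $\psi(x)=x/(1+cx)$ satisfies $\psi(1)<r\psi(H_2)$. We can then choose $U\ge2$ with

$$
\frac{cU+2}{1+c}<r\,c\,\psi(H_2)\,U .
\tag{4}
$$

Set $\gamma=c(\psi(H_2)-\psi(H_1))>0$ and $K=2(H_1+1)/\gamma$. Finally, choose $b>0$ with

$$
b(K+1)\le\tfrac14,\qquad bU<r .
\tag{5}
$$

**Scales.** The remaining parameter is a large number $T$. All $O(\cdot)$ and $o(\cdot)$ terms in this section refer to $T\to\infty$, with the preceding constants and $\theta_2$ fixed. They are uniform over the states and times considered. Define

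$$
\eta=e^{-T^{2n}},\qquad W_k=T^{2(n-k)},\qquad \Lambda_k=W_1+\dots+W_k\qquad(1\le k\le\ell),
$$

$$
\nu_j=T^{1-2(n-j)}\quad(2\le j\le n-1),\qquad \nu_n=1/T .
$$

Then $\nu_\ell=T^{-3}$, $\nu_{n-1}=\nu_n=1/T$ and $e^{\Lambda_\ell}=\eta^{-o(1)}$. Moreover,

$$
\nu_jW_k\ge T\quad(j\ge k),\qquad \nu_jW_k\le1/T\quad(j<k).
\tag{6}
$$

**Populations and rates.** Let $\pi_k^1=\eta^{k+1}$ for every $k$, and define the other data by the table below.

| Patch | $\pi_k^2$ | $\beta_k$ | $\delta_k$ |
|---|---|---|---|
| $1\le k\le\ell$ | $\eta$ | $e^{\Lambda_k}$ | $1$ |
| $k=n-1$ | $1-\ell\eta-\eta^{n+1}/c$ | $\eta$ | $1$ |
| $k=n$ | $\eta^{n+1}/c$ | $b/\pi_n^2$ | $c\,\psi(H_2)\,\beta_n$ |

The nonzero transition rates are

$$
q^1_{k,k-1}=\nu_k,\quad q^1_{k-1,k}=\eta\nu_k\quad(2\le k\le n),\qquad q^2_{ij}=\omega\pi_j^2\quad(i\ne j),
$$

where $\omega=\beta_n\eta^{-2}$. Both layers satisfy detailed balance, which proves Theorem 3(i).

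For large $T$ we have $f_k^1\le\eta$ for $k<n$, and $f_n^1=c/(1+c)$. Every $\delta_k$ is at least $1$. Since $c\psi<1$, no infection or recovery rate exceeds $\beta_n$.

**Lemma 4 (*Reproduction number*).** For large $T$, $R_0<r$.

*Proof.* We apply (3) to the vector

$$
v_k^1=\eta^{-1/2}\ \ (k<n),\qquad v_n^1=U,\qquad v_i^2=1+\frac{U\beta_i}{r\theta_2\omega}=1+o(1).
$$

It satisfies $(Fv)_k\le2$ for $k<n$, and $(Fv)_n\le(cU+2)/(1+c)\le U$.

For $k<n$, the vector $v^1$ attains its maximum at $k$. Hence $(Vv)_k^1\ge\eta^{-1/2}$, whereas $\beta_k(Fv)_k=o(\eta^{-1/2})$. At patch $n$,

$$
(Vv)_n^1=\beta_n\big(c\,\psi(H_2)U-o(1)\big),
$$

so (4) gives the required strict inequality.

For class 2, we have $(L^2v^2)_i=\omega(v_i^2-\sum_j\pi_j^2v_j^2)$ and $\sum_j\pi_j^2\beta_j=b+o(1)$. By (5),

$$
r(Vv)_i^2\ge r+U\beta_i-U(b+o(1))>U\beta_i\ge\beta_i(Fv)_i .\qquad\blacksquare
$$

### B. Reduced dynamics

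For the rest of this section, state variables without a class superscript belong to class 1. Let $z=\sum_i\pi_i^2u_i^2\in[0,1]$ be the infected fraction of class 2. Let $\Omega$ be the set of nonnegative states with the prescribed class totals such that, for every $k$,

$$
h_k\le(2/\theta)^k,\qquad |u_k^2-z|\le\eta,\qquad |s_k^2-(1-z)|\le\eta .
\tag{7}
$$

This set is compact and convex, and no patch is empty on it.

**Lemma 5 (*Invariant set and reduced equations*).** For large $T$, the set $\Omega$ is forward invariant. On $\Omega$, with $\Phi=(cu_n+z)/(1+ch_n)$,

$$
h_1=1+O(\eta),\qquad \dot h_k=\nu_k\big(y_{k-1}-y_k+O(\sqrt\eta)\big)\quad(k\ge2),
\tag{8}
$$

$$
\dot u_k=\beta_kzs_k-u_k+O(1/T),\qquad \dot s_k=-\beta_kzs_k+u_k+O(1/T)\quad(k<n),
\tag{9}
$$

$$
\dot u_n=\beta_n\big(s_n\Phi-c\,\psi(H_2)u_n+O(\sqrt\eta)\big),
\tag{10}
$$

$$
\dot z=b(1-z)\Phi-\big(1+bc\,\psi(H_2)\big)z+O(\sqrt\eta).
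\tag{11}
$$

*Proof.* Conservation of class 1 and (7) give $h_1=1+O(\eta)$. For $k\ge2$,

$$
\dot h_k=\nu_k(y_{k-1}-y_k)+\eta\nu_{k+1}(y_{k+1}-y_k),
$$

where the last term is absent for $k=n$. Since $\nu_{k+1}/\nu_k\le T^2$, this proves (8).

By (7), $\phi_k=z+O(\eta)$ for $k<n$, and $\phi_n=\Phi+O(\eta)$. The dispersal terms of class 1 are $O(1/T)$, and $\eta\beta_k\le\sqrt\eta$ for $k<n$. This gives (9) and (10). The same estimates in

$$
\dot z=\sum_i\pi_i^2(\beta_is_i^2\phi_i-\delta_iu_i^2)
$$

give (11). Only patches $n-1$ and $n$ contribute more than the error term.

It remains to check that the vector field points strictly inward at each active constraint in (7). The constraint on $h_1$ is never active. If $h_k=(2/\theta)^k$ with $k\ge2$, then $y_{k-1}-y_k\le-(2/\theta)^{k-1}$, so $\dot h_k<0$. Finally,

$$
\frac{d}{dt}(u_k^2-z)=-\theta_2\omega(u_k^2-z)+O(\beta_n).
$$

The same equation holds for $s_k^2-(1-z)$ with $\omega$ in place of $\theta_2\omega$. At an active constraint the restoring term dominates, because $\omega\eta=\beta_n/\eta$. ∎

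### C. Analysis of one outbreak cycle

Let $\Omega_*$ be the subset of $\Omega$ on which $z\ge1/T$.

**Lemma 6 (*Return*).** For large $T$, there is a continuous function $t_*:\Omega_*\to[1,\infty)$ such that each solution starting in $\Omega_*$ lies in $\Omega_*$ at its time $t_*$. During $[0,t_*]$, the variable $u_1$ takes both a value $1-o(1)$ and a value $o(1)$.

*Proof.* We work on $[0,4W_1]$. As long as $z\ge\eta^{1/4}$, equations (5) and (11) give $\dot z\ge-2z$. Since $e^{-8W_1}/T>\eta^{1/4}$, on the whole interval we have

$$
\dot z\ge-2z,\qquad z(t)\ge e^{-2t}/T>\eta^{1/4}.
\tag{12}
$$

In particular, the errors $O(\sqrt\eta)$ in (10) and (11) are $o(z)$.

We will repeatedly use three observations. The first two follow from (9) and apply to $k<n$.

- **(a)** If $\beta_kz\ge T$ throughout $[t-1,t]$, then $s_k(t)=o(1)$, so $y_k(t)=\theta h_k(t)+o(1)$.
- **(b)** If $\beta_kz\le1/T$ throughout $[t-\log T,t]$, then $u_k(t)=o(1)$, so $y_k(t)=h_k(t)+o(1)$. This applies to $k=n-1$ at every $t\ge\log T$.
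- **(c)** Suppose that $x=O(1)$ solves $\dot x=\nu(w-ax+o(1))$, with constants $w$ and $a\in[\theta,1]$. Then $x=w/a+o(1)$ after a delay $\sqrt T/\nu$. The corresponding one-sided statement holds for a differential inequality.

**Step 1: The occupancies reset.** Set $t_0=W_1/4$. By (12), $\beta_kz\ge e^{W_1/2}/T\ge T$ on $[0,t_0]$ for all $k\le\ell$. Hence $y_k=\theta h_k+o(1)$ on $[1,t_0]$ for these patches, and in particular $y_1=\theta+o(1)$.

Apply (c) successively to (8), using (b) at patch $n-1$ and $y_n\ge\theta h_n$ at patch $n$. By (6), the total delay is $o(W_1)$. Thus, throughout $[t_0/2,t_0]$,

$$
h_k=1+o(1)\ \ (k\le\ell),\qquad h_{n-1}=\theta+o(1),\qquad h_n\le1+o(1)<H_1 .
\tag{13}
$$

Also, $u_1(t_0)=1-o(1)$.

**Step 2: The infection decays while $h_n\le H_1$.** Let $t^\dagger\in[t_0,4W_1]$ be the largest time such that $h_n\le H_1$ on $[t_0/2,t^\dagger]$. On this interval, $s_n/(1+ch_n)\le\psi(H_1)\le H_1$, so (10) gives

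$$
\dot u_n\le\beta_n\big((H_1+1)z-\gamma u_n\big).
$$

By (12), the ratio $w=u_n/z$ is $O(\eta^{-1/4})$ and satisfies

$$
\dot w\le\beta_n(H_1+1)-(\gamma\beta_n-2)w .
$$

Since $\beta_n=bc\,\eta^{-n-1}$, we get $w\le K$ after one unit of time. Then $\Phi\le(K+1)z$, and (5), (11) and (12) give

$$
-2z\le\dot z\le-z/2\qquad\text{on }[t_0/2+1,\,t^\dagger].
\tag{14}
$$

It follows that $z=o(1)$, $u_n=o(1)$ and $y_n=h_n+o(1)$ on $[t_0,t^\dagger]$.

**Step 3: Comparison with a linear cascade.** We do not yet know how large $t^\dagger$ is. We therefore set $\tilde z=z$ up to time $t^\dagger$, and $\tilde z(t)=z(t^\dagger)e^{t^\dagger-t}$ afterwards. For $1\le k\le\ell$, let $t_k$ be the first time at which $\tilde z=e^{-\Lambda_k}$.

By (12), $-W_1/2-\log T\le\log z\le0$ on $[0,t_0]$. Together with (14), this gives

$$
W_k/5\le t_k-t_{k-1}\le2W_k\qquad(1\le k\le\ell).
\tag{15}
$$

Define $t'=t_\ell+\tau_1T$ and $t_*=t'+\tau_2T$. By (15), $t_*<4W_1$.

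Let $a_k(t)=\theta$ if $k\le\ell$ and $t<t_k$, and let $a_k(t)=1$ otherwise. For $k\le\ell$, we have $\beta_k\tilde z\ge T$ until time $t_k-2\log T$, and $\beta_k\tilde z\le1/T$ after time $t_k+2\log T$. By (a), (b) and Step 2, the relations $y_k=a_kh_k+o(1)$ hold for all $k$ on $[t_0,t^\dagger]$, outside a set of times of measure $O(\log T)$.

For $t\ge t_0$, define $\bar h_1=1$ and

$$
\dot{\bar h}_k=\nu_k(a_{k-1}\bar h_{k-1}-a_k\bar h_k),\qquad \bar h_k(t_0)=h_k(t_0)\qquad(k\ge2).
$$

As in Lemma 5, $0\le\bar h_k\le(2/\theta)^k$. Put $e_k=\sup_{[t_0,t^\dagger]}|h_k-\bar h_k|$. Subtracting this system from (8) and using variation of constants with $a_k\ge\theta$, we obtain

$$
e_1=O(\eta),\qquad e_k\le\theta^{-1}\big(e_{k-1}+o(1)\big)+O(\nu_k\log T).
$$

Since $\nu_k\le1/T$, it follows that

$$
h=\bar h+o(1)\qquad\text{on }[t_0,t^\dagger].
\tag{16}
$$

**Step 4: The surge builds up.** We claim that, for $1\le k\le\ell$,

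$$
\bar h_j(t_k)=
\begin{cases}
\theta^{1-k}+o(1),&k\le j\le\ell,\\
\theta^{2-k}+o(1),&j\in\{n-1,n\},
\end{cases}
\tag{17}
$$

and that $\bar h_n\le\theta A+o(1)$ on $[t_0,t_\ell]$.

On $[t_0,t_1]$, coordinates $1,\dots,n-1$ remain within $o(1)$ of their values in (13). The last coordinate stays below $1+o(1)$ and relaxes to $\theta+o(1)$. This proves the case $k=1$.

Let $k\ge2$, and consider $[t_{k-1},t_k)$. Here $a_{k-1}=1$. The coordinate $\bar h_{k-1}$ is constant if $k=2$, and otherwise changes by $O(\nu_{k-1}W_k)=o(1)$. By induction, it equals $\theta^{2-k}+o(1)$ throughout the interval.

For $j\ge k$, the coefficient $a_j$ is constant on this interval. The outflows $\bar y_j=a_j\bar h_j$ therefore satisfy

$$
\dot{\bar y}_j=a_j\nu_j(\bar y_{j-1}-\bar y_j),\qquad \bar y_j(t_{k-1})=\theta^{3-k}+o(1).
$$

Each $\bar y_j$ is a weighted average of its initial value and past values of $\bar y_{j-1}$. Hence it stays below $\theta^{2-k}+o(1)\le\theta A+o(1)$. By (c), (6) and (15), it reaches $\theta^{2-k}+o(1)$ before $t_k$ and stays there until $t_k$. Dividing by $a_j$ completes the induction.

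In particular, at time $t_\ell$ we have $\bar h_\ell=A+o(1)$, while $\bar h_{n-1}$ and $\bar h_n$ equal $\theta A+o(1)$. Because $\nu_\ell=T^{-3}$, the coordinate $\bar h_\ell$ remains $A+o(1)$ until $t'$. Solving the last two equations of the cascade gives, for $0\le x\le\tau_1$,

$$
\begin{aligned}
\bar h_{n-1}(t_\ell+xT)&=A[\theta+(1-\theta)d(x)]+o(1),\\
\bar h_n(t_\ell+xT)&=A[\theta+(1-\theta)g(x)]+o(1).
\end{aligned}
\tag{18}
$$

The function $g$ is increasing, so $\bar h_n\le H(0)+o(1)$ on $[t_0,t']$. If $t^\dagger\le t'$, then $h_n(t^\dagger)=H_1>H(0)$, contradicting (16). Thus $t^\dagger>t'$.

Consequently, (18) also holds for $h$, and $u_1(t')=o(1)$ by (b). Moreover, $t_\ell$ is the first time at which the actual prevalence $z$ reaches $e^{-\Lambda_\ell}$. The crossing is transversal by (14). Hence $t_\ell$, and with it $t_*$, depends continuously on the initial state.

**Step 5: A new outbreak occurs.** On $[t',t_*]$, equation (8) keeps $h_\ell=A+o(1)$. Whatever the infection does during this interval, we have

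$$
y_\ell\ge\theta A-o(1),\qquad y_{n-1}=h_{n-1}+o(1),\qquad y_n\le h_n .
$$

Integrate (8) with these bounds, starting from (18). For $0\le x\le\tau_2$, this gives

$$
\begin{aligned}
h_{n-1}(t'+xT)&\ge A[\theta+(1-\theta)d(\tau_1)e^{-x}]-o(1),\\
h_n(t'+xT)&\ge H(x)-o(1).
\end{aligned}
$$

Since $H(\tau_2)>H_3$, we have $h_n\ge H_3$ throughout $[t_*-2,t_*]$.

Set $u_*=H_3-(1+cH_3)\psi(H_2)>0$. Whenever $h_n\ge H_3$ and $u_n\le u_*$,

$$
\frac{s_n}{1+ch_n}\ge\frac{H_3-u_*}{1+cH_3}=\psi(H_2).
$$

At such times, (10) and (12) give

$$
\dot u_n\ge\beta_n\big(\psi(H_2)z-O(\sqrt\eta)\big)\ge\beta_n\sqrt\eta>u_* .
$$

Therefore $u_n\ge u_*$ throughout $[t_*-1,t_*]$. On this interval, $\Phi\ge\Phi_*$ for a constant $\Phi_*>0$ independent of $T$, and (11) gives

$$
\dot z\ge b\Phi_*(1-z)-2z .
$$

Thus $z(t_*)$ is bounded below by a positive constant independent of $T$. For large $T$ it exceeds $1/T$, so the state at time $t_*$ lies in $\Omega_*$. ∎

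*Proof of Theorem 3.* Fix $T>1/\varepsilon$ sufficiently large. Statement (i) holds by construction, and (ii) is Lemma 4.

The infected fraction of class 1 is $u_1+O(\eta)$ on $\Omega$. Applying Lemma 6 repeatedly gives the oscillation in (iii). The states listed in (iii) belong to $\Omega_*$, and the one with $p=1/2$ is an interior point.

Finally, following each solution to its time $t_*$ defines a continuous map of the compact convex set $\Omega_*$ into itself. By Brouwer's theorem, it has a fixed point. The solution through this point is periodic, and it is nonconstant by (iii). ∎

### D. The extinction threshold

Let $r_n(\theta_1,\theta_2)$ be the supremum of the numbers $r$ such that $R_0<r$ implies global asymptotic stability of the disease-free equilibrium in every model with $n$ patches, two reversible layers and the given slowdown factors.

**Corollary 7 (*Order of the threshold*).** For $n\ge4$ and $\theta_1<1$,

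$$
(\theta_1\theta_2)^{n-1}\le r_n(\theta_1,\theta_2)\le\theta_1^{n-3}.
$$

In particular, $\theta^{n-1}\le r_n(\theta,1)\le\theta^{n-3}$ for $\theta<1$. For $n\ge5$, the model in Theorem 3 can be chosen so that its only equilibrium is the disease-free one, which is locally exponentially stable.

*Proof.* The bounds are Theorems 1(i) and 3. For $n\ge5$, we have $\theta_1^{n-3}<\theta_1$, so we may replace $r$ by $\min\{r,\theta_1\}$ in Theorem 3. Theorem 1(iii) then excludes endemic equilibria, and $R_0<1$ makes the linearization Hurwitz. ∎

For example, if infection reduces travel by ten percent, then $47$ patches suffice for a periodic epidemic with $R_0<0.01$. An endemic equilibrium would require $R_0>0.9$.

**Remark 2 (*Consequence for optimal intervention*).** The geometric program in [1, Section V] minimizes $\mu(BF-D-\oplus_\alpha L^\alpha)$ under a budget. Replacing this matrix by $CBF-V$, with a safety factor $C\ge1$, changes only constant coefficients and so gives another geometric program. For reversible layers and $C=(\theta_1\theta_2)^{-(n-1)}$, a negative spectral abscissa certifies extinction. By Theorem 3, for $n\ge4$ any valid safety factor that depends only on $n,\theta_1,\theta_2$ is at least $\theta_1^{-(n-3)}$.

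## V. Conclusions and Future Directions

The condition $R_0<1$ guarantees extinction if there is one layer, or if infection does not affect travel. We showed that with two layers and any fixed slowdown, no positive constant can replace $1$ for all network sizes. For reversible layers the correct threshold is exponentially small in the number of patches. When one class is slowed by a factor $\theta$, we determined it to within a factor $\theta^2$.

These are worst-case results. The example uses widely separated rates and populations, and class 1 is a small minority. We proved recurrence from an open set of initial states, but not stability of the periodic orbit itself.

When all classes are slowed equally, the exponent for reversible layers remains between $n-3$ and $2n-2$. For general directed layers, it is open whether the exponent $2^n-2$ can be replaced by $O(n)$. It would also be useful to determine the threshold when the ratios among rates and populations are bounded.

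## References

[1] V. Abhishek and V. Srivastava, "SIS epidemic spreading under multi-layer population dispersal in patchy environments," arXiv:2211.00169, 2022.

[2] J. Arino, J. R. Davis, D. Hartley, R. Jordan, J. M. Miller, and P. van den Driessche, "A multi-species epidemic model with spatial dynamics," *Mathematical Medicine and Biology*, vol. 22, pp. 129–142, 2005.

[3] W. Wang and X.-Q. Zhao, "An epidemic model in a patchy environment," *Mathematical Biosciences*, vol. 190, pp. 97–112, 2004.

[4] Y. Jin and W. Wang, "The effect of population dispersal on the spread of a disease," *Journal of Mathematical Analysis and Applications*, vol. 308, pp. 343–364, 2005.

[5] L. J. S. Allen, B. M. Bolker, Y. Lou, and A. L. Nevai, "Asymptotic profiles of the steady states for an SIS epidemic patch model," *SIAM Journal on Applied Mathematics*, vol. 67, pp. 1283–1309, 2007.

[6] S. Chen, J. Shi, Z. Shuai, and Y. Wu, "Asymptotic profiles of the steady states for an SIS epidemic patch model with asymmetric connectivity matrix," arXiv:1911.02219, 2019.

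[7] F. Li, P. Song, K. Zhang, and M. Zhou, "Time-periodic solutions of an SIS epidemic model," arXiv:2610.29062, 2026.

[8] R. Salako and Y. Wu, "On the dynamics of an epidemic patch model with mass-action transmission mechanism and asymmetric dispersal patterns," arXiv:2311.06437, 2023.

[9] D. Gao, "Travel frequency and infectious diseases," *SIAM Journal on Applied Mathematics*, vol. 79, pp. 1581–1606, 2019.

[10] C. A. Micchelli and R. A. Willoughby, "On functions which preserve the class of Stieltjes matrices," *Linear Algebra and its Applications*, vol. 23, pp. 141–156, 1979.

[11] J. A. Fill, "On hitting times and fastest strong stationary times for skip-free and more general chains," arXiv:0708.4258, revised 2009.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[13] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," arXiv:1309.4512, 2013.

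[14] P. van den Driessche and J. Watmough, "Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission," *Mathematical Biosciences*, vol. 180, pp. 29–48, 2002.

[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

## Appendix

### A. Proof of Theorem 1(iii): Nonexistence of endemic equilibria

We begin with the equilibrium reduction used for one layer in [5], [6], [8]. At an equilibrium, $L^\alpha y^\alpha=0$, so $y^\alpha=c_\alpha\mathbf 1$ for some constant $c_\alpha$. Averaging $\theta_\alpha h^\alpha\le y^\alpha\le h^\alpha$ against $\pi^\alpha$ gives $\theta_\alpha\le c_\alpha\le1$.

Suppose that the equilibrium is endemic, so some $\phi_i$ is positive. We have $(V^\alpha u^\alpha)_i=\beta_i^\alpha s_i^\alpha\phi_i\ge0$. This excludes $u^\alpha=0$, since that would force $s^\alpha=c_\alpha\mathbf 1$ and make the right-hand side nonzero. The inverse of $V^\alpha$ is strictly positive, so $u\gg0$.

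It follows that $s_i^\alpha<c_\alpha\le1$, while $(Fh)_i\ge\min_\sigma c_\sigma\ge\theta_1$. Equation (2) now gives $\theta_1Vu\ll BFu$. By (3), $R_0>\theta_1$. ∎

### B. Proof of Theorem 1(iii): Sharpness

Write $\theta=\theta_1$ and let $\epsilon>0$ be small. The symbol $\sim$ means that the ratio tends to $1$ as $\epsilon\to0$. Take two patches with the following data, which satisfy detailed balance.

| Class | $(\pi_1,\pi_2)$ | $(q_{12},q_{21})$ | $(\delta_1,\delta_2)$ |
|---|---|---|---|
| 1 | $(1,\epsilon)$ | $(\epsilon^6,\epsilon^5)$ | $(1,1)$ |
| 2 | $(\epsilon^{-4},\epsilon^2)$ | $(\epsilon^7,\epsilon)$ | $(\epsilon^8,1)$ |

Prescribe the state

$$
s^1=(\epsilon,\ c_1-\theta\epsilon^3),\qquad u^1=\big((c_1-\epsilon)/\theta,\ \epsilon^3\big),\qquad s^2=(1-\epsilon)\mathbf 1,\qquad u^2=\epsilon\mathbf 1 .
$$

The total of class 1 determines $c_1=\theta+O(\epsilon)$. Both $y^1$ and $y^2$ are constant vectors, so $\dot h=0$. At this state, $\phi_1\sim\epsilon$ and $\phi_2\sim\epsilon^2/\theta$.

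Define $\beta_i^\alpha=(Vu)_i^\alpha/(s_i^\alpha\phi_i)$, which makes $\dot u=0$. The next table shows that these rates are positive for small $\epsilon$, so the state is an endemic equilibrium. The table also specifies a test vector $v$, for which $(Fv)_1\sim2$ and $(Fv)_2\sim\epsilon$.

| Class, patch | $\beta_i^\alpha\sim$ | $v_i^\alpha$ | $(BFv)_i^\alpha\sim$ | $(Vv)_i^\alpha\sim$ |
|---|---|---|---|---|
| 1, 1 | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $2\epsilon^{-2}$ | $\epsilon^{-3}$ |
| 1, 2 | $\epsilon$ | $\epsilon^{3/2}$ | $\epsilon^2$ | $\epsilon^{3/2}$ |
| 2, 1 | $\epsilon^8$ | $2$ | $2\epsilon^8$ | $\theta_2\epsilon^7$ |
| 2, 2 | $\theta/\epsilon$ | $1$ | $\theta$ | $1$ |

The four ratios $(BFv)_i^\alpha/(Vv)_i^\alpha$ tend to $0,0,0,\theta$. For any $r>\theta$, (3) therefore gives $R_0<r$ when $\epsilon$ is small enough. ∎
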